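# A short proof of the margin bound for importance-weighted deep learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Xu, Ye and Ruan (2021) bounds the test error of a deep network under covariate shift by a weighted margin risk and a complexity term involving the $\chi^2$-divergence. We give a short proof from first principles, in which one elementary inequality handles the weights, the loss and every layer. The statement needs two corrections. First, the printed inequality is false, even up to constant factors. We add one term, which vanishes when there is no shift, and show that its coefficient is optimal within a factor $\sqrt2$. Second, the complexity term carries a bounded factor that the original lemmas produce and the original statement omits. Our factor is smaller than theirs, and the $\log\log$ term disappears.

## 1 Introduction

Importance weighting turns an average over source samples into an unbiased estimate of a target risk. The weights may be unbounded, which makes uniform bounds delicate. Cortes et al. (2010) obtain such bounds from a finite second moment, and Cortes et al. (2021) develop margin versions for unbounded losses. Both works go through relative deviation inequalities and incur additional logarithmic factors. For deep networks, Xu et al. (2021, Theorem 1) state a width-independent bound in which the shift multiplies the complexity by $\sqrt{D_{\chi^2}+1}$.

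The shortest route we know to a bound of this type is that of Wei et al. (2019), which Xu et al. adapt to weights. It combines a general margin theorem (Koltchinskii and Panchenko, 2002; Kakade et al., 2008), the Rademacher bound of Golowich et al. (2018), and a rebalancing of the layers. Written out, it needs the comparison theorem of Ledoux and Talagrand (1991) for convex functions, with its case analysis, and two applications of bounded differences. The weighted version adds an asymptotic law of large numbers. It also keeps a confidence term that is valid for losses in $[0,1]$ and fails for weighted losses.

We retain symmetrization, the ramp loss, and the idea of Golowich et al. of removing layers inside an exponential. Our contributions are the following.

- We prove the necessary contraction inequality in a few lines, without cases. After the weights are moved into the inputs, the same inequality also removes the weighted loss.
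- We obtain a non-asymptotic bound for all networks and all margins at once. The proof uses one concentration lemma and quotes no theorem from empirical process theory.
- We show that the printed bound fails for the trained network on a two-point distribution, and that the term we add is necessary.

Section 2 fixes the setting, Section 3 states and explains the results, and Section 4 lists what remains open. The appendix contains the complete proofs.

## 2 Preliminaries

The training points $z_i=(\mathbf x_i,y_i)\in\mathcal X\times\{-1,+1\}$, $i=1,\dots,n$, are i.i.d. from $p_{\rm train}$, with $\mathcal X\subset\mathbb R^d$. The covariates have law $P_s$ under $p_{\rm train}$ and $P_t$ under $p_{\rm test}$. Expectations over data refer to $p_{\rm train}$, and $t_+=\max(t,0)$. The predictor is
$$
f^{\rm NN}(\boldsymbol\theta,\mathbf x)=W_H\,\sigma(W_{H-1}\cdots\sigma(W_1\mathbf x)\cdots),\qquad \|\boldsymbol\theta\|^2=\sum_{h=1}^H\|W_h\|_F^2 ,
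$$
with arbitrary widths. We work in the setting of Xu et al.

- **C1.** The activation $\sigma$ acts coordinatewise, is 1-Lipschitz, and satisfies $\sigma(ct)=c\sigma(t)$ for $c\ge0$.
- **C2.** $C:=\sup_{\mathbf x\in\mathcal X}\|\mathbf x\|$ is positive and finite.
- **C3.** The law of $y$ given $\mathbf x$ is the same in training and testing, and $\eta=dP_t/dP_s$ has $\mathbb E\eta^2<\infty$.

The common label law is implicit in their paper, and their bound is vacuous if $C$ or $\mathbb E\eta^2$ is infinite. We write
$$
\eta_i=\eta(\mathbf x_i),\qquad \chi^2=D_{\chi^2}(P_t\|P_s)=\mathbb E(\eta-1)^2,\qquad D=\mathbb E\eta^2=\chi^2+1 .
$$

**The printed bound.** Let $\operatorname{err}(\boldsymbol\theta)=\mathbb P_{p_{\rm test}}\big(yf^{\rm NN}(\boldsymbol\theta,\mathbf x)\le0\big)$. For $\boldsymbol\theta\ne0$ and $\gamma>0$, put
$$
\text{(I)}=\frac1n\sum_{i=1}^n\eta_i\,\mathbf I\Big(y_if^{\rm NN}\big(\boldsymbol\theta/\|\boldsymbol\theta\|,\mathbf x_i\big)<\gamma\Big),\qquad
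\text{(II)}=\frac{C\sqrt{\chi^2+1}}{\gamma\,H^{(H-1)/2}\sqrt n}.
$$
Xu et al. train by minimizing
$$
\frac1n\sum_{i=1}^n w_i\,\ell\big(y_if^{\rm NN}(\boldsymbol\theta,\mathbf x_i)\big)+\lambda\|\boldsymbol\theta\|^r, \tag{1}
$$
where $w_i\in[1/M,M]$, $r>0$, $\lambda>0$ is small, and $\ell$ is the exponential or logistic loss. They assert that, with probability at least $1-\delta$, the trained network satisfies
$$
\operatorname{err}(\boldsymbol\theta)\le\text{(I)}+\text{(II)}+\epsilon,\qquad
\epsilon=\sqrt{\frac{\log\log_2(4C/\gamma)}n}+\sqrt{\frac{\log(1/\delta)}n}. \tag{2}
$$
The quantity $\epsilon$ is real only for $\gamma\le2C$.

**The omitted constant.** Taken at face value, their Lemmas A.6–A.8 give the complexity term
$$
4\big(\sqrt{2\log2}+H^{-1/2}\big)\cdot\text{(II)}, \tag{3}
$$
apart from an asymptotic remainder. We therefore read (2) as a claim up to an absolute factor on (II), and compare our constant with (3).

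## 3 Generalization under importance weighting

### 3.1 A second moment of the weights suffices

**Theorem 1.** *Assume C1–C3 and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\boldsymbol\theta\neq0$ and all $\gamma>0$,*
$$
\operatorname{err}(\boldsymbol\theta)\le\text{(I)}+4\big(1+H^{-1/2}\big)\cdot\text{(II)}+\sqrt{\frac{\log(2/\delta)}{2n}}+\underbrace{\chi\sqrt{\frac{2\log(2/\delta)}n}}_{\text{(III)}} .
$$

Appendix A.1 gives the proof. We comment on the strength of the statement and on why the argument is short.

**1.** The bound is uniform, so it applies to the network trained with any weights $\mathbf w$ and to margins chosen after seeing the data. The risk (I) is unchanged, and the coefficient of (II) is below (3) at every depth.

The third term is at most $\epsilon$ if $\gamma\le C$, and also if $\gamma\le 2C$ and $\delta\le1/2$. For $\gamma>C$ the proof uses only the index $k=0$, so no union bound is needed and $\log(2/\delta)$ may be replaced by $\log(1/\delta)$. Hence, for every $\gamma$ and $\delta$ for which (2) makes sense, with probability at least $1-\delta$,
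$$
\operatorname{err}(\boldsymbol\theta)\le\text{(I)}+4(1+H^{-1/2})\,\text{(II)}+\epsilon+\text{(III)} .
$$
The term (III) is zero when $P_s=P_t$. It is at most $\sqrt2\cdot\text{(II)}$ when $\log(2/\delta)\le C^2/(\gamma^2H^{H-1})$.

**2.** Three observations shorten the proof.

- Contraction is needed only for the exponential function. There, the two suprema corresponding to the two values of a random sign can be written as $Re^{m}$ and $Re^{-m}$. The inequality then reduces to $\cosh\psi(m)\le\cosh m$.
- Homogeneity gives $\eta(\mathbf x)f(\mathbf x)=f(\eta(\mathbf x)\mathbf x)$. The weighted loss is thus one more coordinatewise contraction, applied to an ordinary network on rescaled inputs. The resulting estimate is linear in $\sum_i\eta_i^2$, whose mean is exactly $nD$.
- Index the inverse margin by an integer $k$, so that the complexity is proportional to $k$. Allowing a deviation also proportional to $k$ makes the failure probabilities summable, with no $\log\log$ term.

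### 3.2 The additional term cannot be removed

**Proposition 1.** *Let $\sigma$ be the ReLU, and fix $H\ge1$, $K>0$ and $0\le c<1/\sqrt2$. There are linearly separable distributions with common support satisfying C2–C3, and values of $n$, $\gamma\le C$ and $\delta\le1/2$, with the following property. For all sufficiently small $\lambda>0$, with probability greater than $\delta$, every minimizer of (1) satisfies*
$$
\operatorname{err}(\boldsymbol\theta)>\text{(I)}+K\big(\text{(II)}+\epsilon\big)+c\cdot\text{(III)} .
$$

The proof is in Appendix A.2. The sample can miss a point that is rare under the source and common under the target, and (2) underestimates the probability of this event.

Taking $c=0$ shows that no choice of constants rescues (2). The faulty step is Lemma A.6 of Xu et al., whose confidence term does not depend on $\eta$. Taking $c$ close to $1/\sqrt2$ shows that the coefficient of (III) cannot be improved by more than a factor $\sqrt2$.

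## 4 Discussion

The conclusions that Xu et al. draw from the trade-off between (I) and (II) are unaffected by (III), which depends on neither the network nor the margin. Two questions about constants remain. 1) Once (III) is included, can the coefficient of (II) be lowered to the printed value 1? Neither their argument nor ours gives this. 2) What is the best coefficient of (III) in $[1/\sqrt2,1]$?

## References

- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. *NIPS*, 2010.
- C. Cortes, M. Mohri and A. T. Suresh. Relative deviation margin bounds. *ICML*, 2021. arXiv:2006.14950.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018. arXiv:1712.06541.
- S. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2008.
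- V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics* 30, 2002.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4(1), Article 15, 2003.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.
- C. Wei, J. D. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019. arXiv:1810.05369.
- D. Xu, Y. Ye and C. Ruan. Understanding the role of importance weighting for deep learning. *ICLR*, 2021. arXiv:2103.15209.

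## A Appendix

### A.1 Proof of Theorem 1

Let $\mathcal F_h$ be the class of real-valued $h$-layer networks on $\mathbb R^d$, of any widths, whose matrices all have Frobenius norm at most 1. By C1, each $f\in\mathcal F_h$ satisfies $|f(\mathbf x)|\le\|\mathbf x\|$ and $f(c\mathbf x)=cf(\mathbf x)$ for $c\ge0$. By continuity, the suprema over networks below may be restricted to rational matrices, so they are measurable.

Let $\boldsymbol\xi$ be uniform on $\{-1,+1\}^n$ and independent of the data. For a nonempty bounded set $A\subset\mathbb R^n$, define
$$
\Psi(A)=\mathbb E_{\boldsymbol\xi}\sup_{\mathbf a\in A}e^{\langle\boldsymbol\xi,\mathbf a\rangle}.
$$

The first lemma is the exponential case of inequality (4.20) of Ledoux and Talagrand (1991). We prove it directly.

**Lemma A.1.** *Let $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\psi_i(0)=0$, and let $\psi(\mathbf a)=(\psi_i(a_i))_{i\le n}$. Then $\Psi(\psi(A))\le\Psi(A)$.*

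*Proof.* We apply the maps one at a time, so it suffices to change a single coordinate $i$. Fix the other signs and put $b(\mathbf a)=\exp\sum_{j\ne i}\xi_ja_j$. Define $R>0$ and $m\in\mathbb R$ by
$$
\sup_{A}b(\mathbf a)e^{a_i}=Re^{m},\qquad \sup_{A}b(\mathbf a)e^{-a_i}=Re^{-m}.
$$
Then $b(\mathbf a)\le Re^{-|a_i-m|}$ on $A$. Since $|\psi_i(a_i)-\psi_i(m)|\le|a_i-m|$, it follows that $b(\mathbf a)e^{\pm\psi_i(a_i)}\le Re^{\pm\psi_i(m)}$. Using $|\psi_i(m)|\le|m|$, we conclude that
$$
\mathbb E_{\xi_i}\sup_A b(\mathbf a)e^{\xi_i\psi_i(a_i)}\le R\cosh\psi_i(m)\le R\cosh m=\mathbb E_{\xi_i}\sup_A b(\mathbf a)e^{\xi_ia_i}.\qquad\square
$$

The second lemma follows the layer-by-layer argument of Golowich et al. (2018), which builds on Neyshabur et al. (2015). For the first layer, the hyperbolic cosine replaces their concentration step; this device appears in Pinelis (1994).

**Lemma A.2.** *Let $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^d$ and $A_h=\{(f(\mathbf u_i))_{i\le n}:f\in\mathcal F_h\}$. Then $\Psi(A_h)\le2^h\exp\big(\frac12\sum_i\|\mathbf u_i\|^2\big)$.*

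*Proof.* The function $t\mapsto\cosh\sqrt t=\sum_jt^j/(2j)!$ is convex on $[0,\infty)$. Also $\|\mathbf v\pm\mathbf u\|^2=\|\mathbf v\|^2+\|\mathbf u\|^2\pm2\langle\mathbf v,\mathbf u\rangle$. For given norms, the average below is therefore largest when $\mathbf u$ and $\mathbf v$ are parallel:
$$
\tfrac12\big(\cosh\|\mathbf v+\mathbf u\|+\cosh\|\mathbf v-\mathbf u\|\big)\le\cosh\|\mathbf v\|\cosh\|\mathbf u\|\le e^{\|\mathbf u\|^2/2}\cosh\|\mathbf v\| .
$$
Applying this to each sign in turn proves the case $h=1$:
$$
\Psi(A_1)=\mathbb E\,e^{\|\sum_i\xi_i\mathbf u_i\|}\le2\,\mathbb E\cosh\Big\|\sum_i\xi_i\mathbf u_i\Big\|\le2e^{\sum_i\|\mathbf u_i\|^2/2}.
$$

Now let $f\in\mathcal F_{h+1}$. Let $v_j$ be the entries of $W_{h+1}$ and $\rho_j$ the norms of the rows of $W_h$. Normalizing the nonzero rows gives $f=\sum_jv_j\rho_j\,\sigma(f_j)$ with $f_j\in\mathcal F_h$, and $\sum_j|v_j|\rho_j\le1$ by Cauchy–Schwarz. So $A_{h+1}$ lies in the convex hull of $\sigma(A_h)\cup-\sigma(A_h)$, a set that contains $0$. Taking convex hulls does not change $\Psi$. By the symmetry of $\boldsymbol\xi$ and Lemma A.1,
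$$
\Psi(A_{h+1})\le\Psi(\sigma(A_h))+\Psi(-\sigma(A_h))=2\Psi(\sigma(A_h))\le2\Psi(A_h).\qquad\square
$$

The third lemma rests on the fact that lower tails of nonnegative variables need only a second moment (see Maurer, 2003). Its proof uses the martingale method of McDiarmid (1989) and the tilting proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2).

**Lemma A.3.** *Let $\mathcal G$ be a nonempty countable class of measurable functions with $0\le g(\mathbf x,y)\le\eta(\mathbf x)$. Let $Z=\sup_{g\in\mathcal G}\sum_i\big(\mathbb Eg-g(z_i)\big)$ and $\nu=\chi+\frac12$. Then, for $t\ge0$,*
$$
\mathbb P\big(Z>\mathbb EZ+t\nu\sqrt n\big)\le e^{-t^2/2}.
$$

*Proof.* First let $U$ be a function of one sample point with $0\le U\le\eta$, and put $\Lambda(s)=\log\mathbb Ee^{-sU}$ for $s\ge0$. Then $\Lambda''(s)$ is the variance of $U$ under the law reweighted by $e^{-sU}$. For $u\ge0$ we have $(u-\frac12)^2\le q(u):=\big(\frac12+(u-1)_+\big)^2$, and $q$ is nondecreasing. Hence
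$$
\Lambda''(s)\le\frac{\mathbb E\,q(U)e^{-sU}}{\mathbb Ee^{-sU}}\le\mathbb E\,q(U)\le\mathbb E\big(\tfrac12+|\eta-1|\big)^2\le\nu^2 .
$$
The second inequality holds because a nondecreasing and a nonincreasing function of $U$ have nonpositive covariance. Since $\Lambda(0)=0$ and $\Lambda'(0)=-\mathbb EU$, Taylor's formula gives
$$
\mathbb Ee^{s(\mathbb EU-U)}\le e^{s^2\nu^2/2}. \tag{A.1}
$$

Let $Z^{(i)}=\sup_g\big(n\mathbb Eg-\sum_{j\ne i}g(z_j)\big)$. It does not depend on $z_i$, and $0\le Z^{(i)}-Z\le\eta_i$. Write $\mathbb E_i$ for expectation given $z_1,\dots,z_i$, and set $U_i=\mathbb E_i(Z^{(i)}-Z)\in[0,\eta_i]$. Since $\mathbb E_iZ^{(i)}=\mathbb E_{i-1}Z^{(i)}$,
$$
\mathbb E_iZ-\mathbb E_{i-1}Z=\mathbb E_{i-1}U_i-U_i .
$$
Applying (A.1) conditionally for $i=n,\dots,1$ gives $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{ns^2\nu^2/2}$. Markov's inequality with $s=t/(\nu\sqrt n)$ finishes the proof. $\square$

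**Proof of Theorem 1.** Let $\phi(t)=1-\min(1,t_+)$. For integers $k\ge0$ and $f\in\mathcal F_H$, define
$$
g_{k,f}(\mathbf x,y)=\eta(\mathbf x)\,\phi\Big(\frac{k\,yf(\mathbf x)}{C\sqrt H}\Big),\qquad
Z_k=\sup_{f\in\mathcal F_H}\sum_{i=1}^n\big(\mathbb Eg_{k,f}-g_{k,f}(z_i)\big).
$$

*Step 1: $\mathbb EZ_k\le\frac52k\sqrt{nD}$.* Since $g_{0,f}=\eta$, we have $\mathbb EZ_0=0$. Let $k\ge1$, and let $(z_i')$ be an independent copy of the sample. Jensen's inequality and the exchangeability of $z_i$ and $z_i'$ give
$$
\mathbb EZ_k\le\mathbb E\sup_f\sum_i\xi_i\big(g_{k,f}(z_i')-g_{k,f}(z_i)\big)\le2\,\mathbb E\sup_f\sum_i\xi_i\big(g_{k,f}(z_i)-\eta_i\big).
$$
In the last step we split the supremum in two and subtracted $\sum_i\xi_i\eta_i$, which has mean zero and does not depend on $f$.

Fix the sample and set
$$
s=\frac H{k\sqrt{nD}},\qquad \mathbf u_i=\frac{sk\,\eta_i}{C\sqrt H}\,\mathbf x_i,\qquad \psi_i(t)=-\min\big(s\eta_i,(y_it)_+\big).
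$$
Each $\psi_i$ is 1-Lipschitz and vanishes at $0$, and $\|\mathbf u_i\|^2\le H\eta_i^2/(nD)$. By homogeneity, $s\big(g_{k,f}(z_i)-\eta_i\big)=\psi_i(f(\mathbf u_i))$. Jensen's inequality and Lemmas A.1 and A.2 now yield
$$
s\,\mathbb E_{\boldsymbol\xi}\sup_f\sum_i\xi_i\big(g_{k,f}(z_i)-\eta_i\big)\le\log\Psi(\psi(A_H))\le H\log2+\frac H{2nD}\sum_i\eta_i^2 .
$$
The right side has mean $H(\log2+\frac12)$. Therefore $\mathbb EZ_k\le(1+2\log2)\,k\sqrt{nD}\le\frac52k\sqrt{nD}$.

*Step 2: all $k$ at once.* Put $\tau=\sqrt{2\log(2/\delta)}$ and apply Lemma A.3 to each $Z_k$ with $t=k+\tau$. The failure probabilities sum to at most $\frac\delta2\sum_{k\ge0}e^{-k^2/2}<\delta$. Since $\nu\le\frac32\sqrt D$, with probability at least $1-\delta$,
$$
\frac{Z_k}n\le4k\sqrt{\frac Dn}+\frac{\nu\tau}{\sqrt n}\qquad\text{for all }k\ge0. \tag{A.2}
$$

*Step 3: the choice of $k$.* Given $\boldsymbol\theta\ne0$ and $\gamma>0$, put
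$$
f=H^{H/2}f^{\rm NN}(\boldsymbol\theta/\|\boldsymbol\theta\|,\cdot),\qquad \bar\gamma=H^{H/2}\gamma .
$$
As in Wei et al. (2019), the AM–GM inequality shows that the layer norms of $\boldsymbol\theta/\|\boldsymbol\theta\|$ have product at most $H^{-H/2}$. By homogeneity, $f$ belongs to $\mathcal F_H$ and is a positive multiple of $f^{\rm NN}(\boldsymbol\theta,\cdot)$.

Take $k=\lceil C\sqrt H/\bar\gamma\rceil$ if $\bar\gamma\le C$, and $k=0$ otherwise. In both cases,
$$
k\le(1+H^{-1/2})\frac{C\sqrt H}{\bar\gamma},\qquad g_{k,f}(z_i)\le\eta_i\,\mathbf I\big(y_if(\mathbf x_i)<\bar\gamma\big).
$$
The second inequality holds in the first case because $\phi$ vanishes on $[1,\infty)$. In the second case every indicator equals 1, because $|f(\mathbf x_i)|\le C<\bar\gamma$.

Since $\phi=1$ on $(-\infty,0]$, condition C3 gives
$$
\operatorname{err}(\boldsymbol\theta)=\mathbb E\big[\eta(\mathbf x)\,\mathbf I(yf(\mathbf x)\le0)\big]\le\mathbb Eg_{k,f}\le\text{(I)}+\frac{Z_k}n .
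$$
Now insert (A.2). We have $(C\sqrt H/\bar\gamma)\sqrt{D/n}=\text{(II)}$ and $\nu\tau/\sqrt n=\sqrt{\log(2/\delta)/(2n)}+\text{(III)}$, which gives the stated bound. $\square$

### A.2 Proof of Proposition 1

*The distributions.* Let $\mathcal X$ consist of $\mathbf a=(1,0)$ with label $+1$ and $\mathbf b=(\frac35,\frac45)$ with label $-1$. Then $C=1$, and the vector $(1,-2)$ separates the two points. Let $P_t$ be uniform and $P_s(\mathbf b)=p=L/n$, where $0<L<n$. Then $D=1/(4p(1-p))$.

Set $\gamma=H^{-H/2}$ and $\delta=e^{-L}/2$. Let $E$ be the event that every training point equals $\mathbf a$.

*The minimizers on $E$.* The objective (1) becomes $\bar w\,\ell(f^{\rm NN}(\boldsymbol\theta,\mathbf a))+\lambda\|\boldsymbol\theta\|^r$ with $\bar w\ge1/M$. It is continuous and coercive, so minimizers exist. Let $\boldsymbol\theta$ be any of them.

Let $\boldsymbol\theta_0$ have a single path of unit weights from the first input coordinate to the output, and zeros elsewhere. Then $f^{\rm NN}(\boldsymbol\theta_0,\mathbf a)=1$ and $\|\boldsymbol\theta_0\|=\sqrt H$. Suppose that $\lambda H^{r/2}<(\ell(0)-\ell(1))/M$. Since $\ell$ is strictly decreasing, we have the following.

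- Comparison with $\boldsymbol\theta_0$ shows that $f^{\rm NN}(\boldsymbol\theta,\mathbf a)>0$.
- Comparison with $\|\boldsymbol\theta\|\boldsymbol\theta_0/\sqrt H$ shows that $f^{\rm NN}(\boldsymbol\theta/\|\boldsymbol\theta\|,\mathbf a)\ge H^{-H/2}$. Hence $\text{(I)}=0$.
- The second column of $W_1$ affects only the penalty, so it vanishes. Hence $f^{\rm NN}(\boldsymbol\theta,\mathbf b)=\frac35f^{\rm NN}(\boldsymbol\theta,\mathbf a)>0$, and $\operatorname{err}(\boldsymbol\theta)=\frac12$.

*The size of the bound.* For fixed $L$, as $n\to\infty$,
$$
\mathbb P(E)=(1-L/n)^n\to2\delta,\qquad \epsilon\to0,\qquad \text{(II)}\to\sqrt{\frac H{4L}},\qquad \text{(III)}\to\sqrt{\frac{L+\log4}{2L}} .
$$
As $L\to\infty$, the resulting limit of $K(\text{(II)}+\epsilon)+c\cdot\text{(III)}$ tends to $c/\sqrt2<\frac12$. Choosing first $L$ and then $n$ large proves the proposition. $\square$

For a numerical violation of (2), take $H=2$, $n=1000$, $p=0.004$, $\gamma=\frac12$ and $\delta=0.01$. Then $\mathbb P(E)>0.018>\delta$. On $E$ the test error is $0.5$, while the right side of (2) is below $0.46$.
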